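\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\SYNC}{\ensuremath{\textsc{sync}}}
\newcommand{\ASYNC}{\ensuremath{\textsc{async}}}
\newcommand{\nbar}{\overline{n}}
\newcommand{\calC}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Wood--Mendes--Pulaj\\ Impossibility Theorem for Cyclic Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed preference aggregation, each of $n$ processes starts with a ranking of some alternatives, up to $t$ processes crash ($1\le t<n$), and each correct process must decide a ranking that preserves every strict comparison shared by the correct inputs. Let $\nbar=n$ in a synchronous system and $\nbar=n-t$ in an asynchronous one, and suppose that the permitted inputs include $j\ge\nbar/t$ cyclic shifts of one strict ranking. Wood, Mendes, and Pulaj proved that $k$-set agreement is then unattainable for $k<\min\{j,n\}$. So is $\epsilon$-approximate agreement, in any metric, for $\epsilon$ below the diameter of a profile that spreads these shifts evenly over $\nbar$ processes.

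We give a short, self-contained proof of their full theorem. One indistinguishability argument, applied to consecutive alternatives, covers both tasks, both synchrony models, and the whole range of $k$.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

Voting theory asks how the rankings of several voters can be combined into one. A minimal requirement is \emph{unanimity}: when all voters place $a$ above $b$, the outcome should do so too. Arrow's theorem \cite{arrow} says that, for unrestricted preferences on three or more alternatives, unanimity and independence of irrelevant alternatives together force a dictator.

Wood, Mendes, and Pulaj \cite{wmp} studied a version of the problem in which the voters are processes that may crash, and unanimity refers to the correct processes only. They do not ask for independence, and they allow different processes to decide different rankings, provided that these are few (\emph{set agreement} \cite{chaudhuri}) or close together (\emph{approximate agreement} \cite{dolev}). Their main result \cite[Theorem 5.14]{wmp} concerns input domains that contain a sufficiently long cycle of rankings, and gives lower bounds on how many decisions must be allowed and how far apart they may lie. Its proof converts an algorithm into a map on profiles, establishes a threshold form of unanimity for that map, confines its values to certain safe areas, and computes the safe areas of a cyclic profile.

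In this paper we argue directly about executions. Put the alternatives on a circle, and let each process rank them by reading around the circle from some starting point. The only processes that rank an alternative $b$ above its predecessor are those that start at $b$. If there are at most $t$ of them, they might all crash after the decisions are made, so every other process has to rank $b$ below its predecessor. As $b$ varies, these constraints spell out each process's own input.

The theorem, and the aim of making processes decide their own inputs, come from \cite{wmp}. The indistinguishability ideas are older, and appear in the work of Kursawe \cite{kursawe} and of Vaidya and Garg \cite{vaidya-garg}. Our contribution is a simpler proof of the full statement, obtained through three changes.
\begin{enumerate}
    \item We read the block-cyclic preferences of \cite{wmp} as rotations of a single ranking. The blocks then disappear from the argument, and the computation of safe areas is replaced by the one-line fact \eqref{Eq:rotation}.
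    \item For a cycle of $j$ rankings we run $\min\{n,jt\}$ processes, where \cite{wmp} runs $n$ or $n-t$ according to the model. This removes the separate argument that was needed for asynchronous $k$-set agreement with $k\ge n-t$.
    \item We use a single construction for both synchrony models (Lemma \ref{Lem:own-input}). It produces one execution from which both impossibilities can be read off, with no need for execution maps or threshold unanimity.
\end{enumerate}

Section \ref{Sec:Background} fixes the notation and the model, and Section \ref{Sec:Tasks} recalls the definitions that occur in the theorem. The entire proof is in Section \ref{Sec:Main} and relies on no outside result. Section \ref{Sec:Related} compares it with earlier arguments.

\section{Background}\label{Sec:Background}

This section describes the setting of \cite{wmp}, which we keep unchanged.

\subsection{Preferences}

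Let $X$ be a finite set of $m\ge2$ \emph{alternatives}. A \emph{preference} is a reflexive, complete, and transitive relation on $X$; it is \emph{strict} if it has no ties. We write $P(X)$ for the set of preferences and $L(X)$ for the set of strict ones. The notation $a\succ_R b$ means that $(a,b)\in R$ and $(b,a)\notin R$. The relation $\succ_R$ is transitive for every preference $R$. A \emph{profile} $\bfR$ is a finite list of preferences. For a metric $d$ defined on its entries, $\diam_d(\bfR)$ is the largest distance between two entries.

\subsection{Executions}

Processes $p_1,\dots,p_n$ communicate by messages, and at most $t$ of them crash, where $1\le t<n$. Each has a private input from a domain $W_I\subseteq P(X)$ and may irrevocably decide a value in a domain $W_O\subseteq P(X)$. A process is \emph{correct} in an execution if it never crashes. As in \cite{wmp}, a crash may come arbitrarily late, even after the process has sent all of its messages. Algorithms may be nondeterministic.

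In the model $\SYNC$, computation proceeds in lockstep rounds. In the model $\ASYNC$, steps and messages may be delayed for any finite time. An execution is \emph{admissible} if it obeys the timing rules of the model and has at most $t$ crashes. Any finite prefix with at most $t$ crashes extends to an admissible execution with no further crash: let the surviving processes run, and deliver their messages.

From now on, fix either model and put
\[
\nbar\triangleq\begin{cases} n & \text{in } \SYNC,\\ n-t & \text{in } \ASYNC.\end{cases}
\]

\section{Preference Aggregation Tasks and Cyclic Profiles}\label{Sec:Tasks}

We now recall the two tasks of \cite{wmp} and the inputs to which the theorem applies.

\begin{definition}[Set and Approximate Preference Aggregation]\label{Def:tasks}
Both tasks require the following in every admissible execution.
\begin{itemize}
    \item Termination. Every correct process decides a value in $W_O$.
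    \item Unanimity. For all $a,b\in X$, if $a\succ_R b$ for the input $R$ of every correct process, then $a\succ_S b$ for the decision $S$ of every correct process.
\end{itemize}
For $k\ge1$, \emph{$k$-set preference aggregation} also requires that the correct processes decide at most $k$ distinct values. For $\epsilon\ge0$ and a metric $d$ on a subset of $P(X)$ containing $W_O$, \emph{$\epsilon$-approximate preference aggregation} requires instead that any two of their decisions be at distance at most $\epsilon$.
\end{definition}

\begin{definition}[Cyclic Lists and Profiles]\label{Def:cyclic}
A \emph{$j$-cyclic list} consists of distinct preferences $Q_1,\dots,Q_j\in W_I$ of the following form. The set $X$ is partitioned into nonempty blocks $X_1,\dots,X_j$, each with a fixed strict internal order, and $Q_i$ lists the blocks from best to worst as
\[
X_i,\ X_{i+1},\ \dots,\ X_j,\ X_1,\ \dots,\ X_{i-1}.
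\]
A \emph{$j$-cyclic profile} has $\nbar$ entries, all taken from one $j$-cyclic list, with each member of the list occurring $\floor{\nbar/j}$ or $\ceil{\nbar/j}$ times. Let $\calC$ be the set of profiles that are $j$-cyclic for some $j$ with $\nbar/t\le j\le m$.
\end{definition}

In particular, no preference occurs more than $t$ times in a profile of $\calC$. Hence $jt\ge\nbar$ whenever a $j$-cyclic profile belongs to $\calC$.

\section{The Impossibility Theorem in Both Synchrony Models}\label{Sec:Main}

This section contains the proof. Given a numbering of the alternatives by the integers modulo $m$, the \emph{rotation} starting at $x$ is the strict preference
\[
\rho_x:\qquad x\ \succ\ x+1\ \succ\ \cdots\ \succ\ x+m-1 .
\]
By transitivity, the $m-1$ links of this chain determine all other comparisons. That is, for every $S\in P(X)$,
\begin{equation}\label{Eq:rotation}
S=\rho_x \quad\Longleftrightarrow\quad b-1\succ_S b\ \text{ for all } b\ne x .
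\end{equation}

\begin{lemma}\label{Lem:own-input}
Let $R_1,\dots,R_j\in W_I$ be distinct rotations, listed in any order, with $jt\ge\nbar$. Every algorithm satisfying termination and unanimity has an admissible execution in which $p_i$ is correct and decides $R_i$ for all $i\le\min\{j,n\}$.
\end{lemma}

\begin{proof}
Call the first $\min\{n,jt\}$ processes \emph{active} and the others \emph{idle}. Give the active processes the inputs $R_1,\dots,R_j,R_1,\dots,R_j,\dots$ in turn, so that no input is used more than $t$ times. Since $jt\ge\nbar$, there are no idle processes in $\SYNC$ and at most $t$ in $\ASYNC$. So there is an admissible execution $\Xi$ in which the active processes are correct and the idle ones crash before taking a step. It suffices to show that every active process decides its own input in $\Xi$.

Let $p$ be active, with input $\rho_x$ and decision $S$, and let $b\ne x$. Form a second execution in which the idle processes have input $\rho_x$ and are merely slow. Replay $\Xi$ until $p$ has decided $S$, then crash the at most $t$ processes with input $\rho_b$, and let all others run. This execution is admissible, because idle processes exist only in $\ASYNC$. Each of its correct processes has as input a rotation other than $\rho_b$, and so ranks $b-1$ above $b$ by \eqref{Eq:rotation}. Since $p$ is correct, unanimity gives $b-1\succ_S b$. This holds for all $b\ne x$, so $S=\rho_x$ by \eqref{Eq:rotation}.
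\end{proof}

The main theorem of \cite{wmp} follows at once.

\begin{theorem}[Wood, Mendes, and Pulaj]\label{Thm:main}
Let $1\le t<n$. The following hold in each of $\SYNC$ and $\ASYNC$.
\begin{enumerate}
    \item If $k<n$ and $\calC$ contains a $j$-cyclic profile for some $j>k$, then no algorithm solves $k$-set preference aggregation.
    \item If $\calC\ne\emptyset$ and $\epsilon<\max_{\bfR\in\calC}\diam_d(\bfR)$, then no algorithm solves $\epsilon$-approximate preference aggregation.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the given profile in part 1, or one of maximum diameter in part 2, and let $Q_1,\dots,Q_j$ be its cyclic list, so that $jt\ge\nbar$. Number the alternatives in the order given by $Q_1$. Each $Q_i$ arises from $Q_1$ by moving an initial segment to the end, and is therefore a rotation. Thus Lemma \ref{Lem:own-input} applies to this list, in any order, and to any algorithm for either task.

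In part 1, the lemma gives $\min\{j,n\}>k$ distinct decisions by correct processes. In part 2, two members of the list are more than $\epsilon$ apart. List them first; since $n\ge2$, the correct processes $p_1$ and $p_2$ decide them. In each part the agreement condition fails.
\end{proof}

As an illustration, we recover the full-domain bounds of \cite{wmp}. For two strict preferences, the \emph{Kendall tau} distance $\mathtt{KT}$ counts the unordered pairs on which they disagree. The \emph{Spearman footrule} $\mathtt{SF}$ adds up, over all alternatives, the absolute difference between the two positions.

\begin{corollary}[Full Domain]\label{Cor:full}
Suppose that $L(X)\subseteq W_I$ and $mt\ge\nbar$. Then $k$-set preference aggregation is unsolvable for $k<\min\{m,n\}$. If also $W_O\subseteq L(X)$, then $\epsilon$-approximate preference aggregation is unsolvable for $\epsilon<\floor{m^2/4}$ under $\mathtt{KT}$, and for $\epsilon<\floor{m^2/2}$ under $\mathtt{SF}$.
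\end{corollary}

\begin{proof}
Let $s=\floor{m/2}$, and apply Lemma \ref{Lem:own-input} to all $m$ rotations, with $\rho_0$ and $\rho_s$ listed first. The correct processes decide at least $\min\{m,n\}$ distinct values, including these two. Passing from $\rho_0$ to $\rho_s$ moves the top $s$ alternatives below the other $m-s$. Hence $\mathtt{KT}(\rho_0,\rho_s)=s(m-s)=\floor{m^2/4}$ and $\mathtt{SF}(\rho_0,\rho_s)=2s(m-s)=\floor{m^2/2}$.
\end{proof}

\section{Related Work}\label{Sec:Related}

The only earlier proof of Theorem \ref{Thm:main} that we know of is the original one \cite{wmp}. Beyond what is needed to state the theorem, it uses five auxiliary definitions (5.2, 5.3, 5.6, 5.8, and 5.9), two observations (5.4 and 5.5), and three lemmas (5.7, 5.10, and 5.13), with safe areas adapted from Mendes and Herlihy \cite{mendes-herlihy}. It also branches three times. Lemma 5.7 is proved separately for the two models. Lemma 5.13 handles comparisons inside a block separately from comparisons between blocks. Finally, the asynchronous execution map has only $n-t$ outputs, so for $k\ge n-t$ the profile must be enlarged and the problem reduced to the synchronous case. Our proof rests on the same indistinguishability principle, but needs neither these auxiliary notions nor these branches.

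Profiles made of rotations go back to Condorcet \cite{condorcet}. The closest precedent for our use of them is a proof sketch of Kursawe \cite[Section 3]{kursawe} on fair transaction ordering. There, $n$ parties receive the $n$ rotations of $n$ requests. Each consecutive pair is opposed by a single party, which might be the faulty one, so no common order respects the unanimity of the honest parties. The choice of whom to crash in Lemma \ref{Lem:own-input} is this idea. Kursawe's sketch concerns exact agreement, and does not address set agreement, approximate agreement, or the asynchronous threshold $jt\ge n-t$. Kelkar, Zhang, Goldfeder, and Juels \cite{kelkar} obtained a related impossibility for fair ordering in parallel work.

Our treatment of idle processes follows the lower bound of Vaidya and Garg \cite[Theorem 4]{vaidya-garg} for asynchronous Byzantine approximate agreement on vectors. They too regard a silent process as crashed in one scenario and slow in another, and deduce that the remaining processes decide their own inputs. They argue for one fault and reach more faults by simulation, a step that our assignment of inputs makes unnecessary. Nowak and Rybicki \cite{nowak-rybicki} give related resilience bounds for abstract convex geometries.

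Melnyk, Wang, and Wattenhofer \cite{melnyk} considered unanimity on the correct processes under the name \emph{Pareto validity}. Theorem 3 of their arXiv preprint asserts that synchronous Byzantine consensus with this property is solvable for $t<n/3$, with no bound on $m$. For $n=m=4$ and $t=1$, this conflicts with \cite{wmp} and with Corollary \ref{Cor:full}. The proof of their Lemma 1 excludes only cycles of length three, whereas the four rotations give a cycle of length four in which every comparison has $n-t$ supporters.

\section{Conclusion}

We have derived the impossibility theorem of \cite{wmp} for cyclic profiles from a single replay argument. That argument needs little from the rotations: the inputs are strict, and any pair that is consecutive in one input is reversed by at most $t$ active processes. It would be interesting to know which other profiles have this property and how large their diameter can be. Under the Kendall tau metric, the bound $\floor{m^2/4}$ of Corollary \ref{Cor:full} is only about half of the largest distance $\binom{m}{2}$, so such profiles may give stronger bounds.

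\end{document}
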